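# The Approximate Capacity of Generic Three-User Gaussian Interference Channels with a Dominant Eigenmode

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuninetti's sum-rate outer bound is exact for Gaussian interference channels whose matrix has rank one. This paper determines how far it can be improved for generic matrices near rank one. For a complex three-user channel with singular values $\sigma_1\ge\sigma_2\ge\sigma_3$, under explicit non-degeneracy conditions, the bound equals $\log(1+\sigma_1^2)+\log(1+\sigma_2^2)$ up to a constant. We derive an outer bound that halves the second term, and a modulation that matches it. Together they give the capacity region to within a constant gap whenever $\sigma_1/\sigma_2$ is at least a fixed positive power of $\sigma_1$. We also find the sum generalized degrees of freedom of generic $K$-user channels with one dominant eigenmode and $K-1$ weaker modes of equal order. There Tuninetti's bound is tight for even $K$, and too large by half an eigenmode for odd $K$.

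## I. Introduction

When a cluster of sources transmits to a distant cluster of destinations, all destinations observe nearly the same combination of the inputs. The channel matrix then has one dominant singular value. The two extremes of this situation are understood. At rank one the channel is degraded, and Tuninetti's outer bound [1], [2] is the sum-capacity. For almost every fixed matrix, interference alignment attains the degrees of freedom permitted by the two-user bounds.

Between these extremes all links may still have the same strength, and what matters is how close the rows of the matrix are to being parallel. The bound of [1] responds to this. We ask how far it is from capacity.

### A. Problem Definition

In a $K$-user InterFerence Channel ($K$-IFC), source $k$ sends an independent message $W_k$ of rate $R_k$ to destination $k$ over a memoryless channel $P_{Y_1,\dots,Y_K|X_1,\dots,X_K}$. Achievability has its usual meaning. We write $R_\Sigma=\sum_kR_k$, and $C_\Sigma$ for the sum-capacity.

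The symbol $X$ denotes all inputs and $X_A=(X_k)_{k\in A}$, with the same convention for messages and outputs. The submatrix of $H$ with rows $I$ and columns $J$ is $H_{I,J}$. Logarithms are binary and $\mathrm j=\sqrt{-1}$.

### B. Past Work

The closest outer bounds are:

- a1) the three-user bounds of [1], which extend those of Kramer [3] and Etkin *et al.* [4], and their $K$-user versions [2];
- b1) the multiple-access bound of [5], which first gave the sum-capacity at rank one;
- c1) the genie-aided bounds of Nam [6], which improve on earlier bounds for some gains at finite SNR.

For multi-antenna networks, genie chains [7] and replication [8] bound the Degrees of Freedom (DoF). Like [4] and [7], our converse adds inequalities so that a multi-letter term cancels.

Interference alignment [9] achieves $K/2$ DoF for almost every fixed matrix [10], but $K/2$ is unattainable for nonzero rational gains when $K\ge3$ [11]. For three or more users, constant-gap results include:

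- a2) partially connected channels [12], [13];
- b2) channels on which interference can be treated as noise [14];
- c2) the real fully symmetric channel outside an outage set [15], a notion introduced for the X channel in [16].

We are not aware of an earlier approximation, even to first order, for generic matrices that approach rank one as the SNR grows.

Our three-user modulation combines three known ideas. These are precoding with powers of one channel parameter [9], alignment in signal levels [12], [17], and real signaling over a complex channel [18]. The reduction of the matrix to a normal form follows [19].

### C. Contributions and Paper Organization

Let $c_i=\log(1+\sigma_i^2)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of the channel matrix.

1. Section II gives a single-letter sum-rate bound for every memoryless $K$-IFC. It contains [1, Th.1] as a special case.
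2. Section III treats complex Gaussian 3-IFCs that satisfy the non-degeneracy conditions (4) and (11). The best bound in [1] is then approximately $\min\{c_1+c_2,\frac32c_1\}$, whereas
$$C_\Sigma\approx c_1+\tfrac12c_2 .$$
We approximate the whole capacity region. The gap is constant when $\sigma_1/\sigma_2$ is at least a fixed positive power of $\sigma_1$, and no Diophantine condition is needed.
3. For generic $K$-user families, Section III also shows that the sum-capacity is at most the contribution of the *stronger half of the eigenmodes*, up to a constant. This is tight to first order when one mode dominates and either $K\le4$ or the other modes have equal order.

Section IV concludes. An alignment lemma is proved in the Appendix.

## II. Main Result for the General K-IFC

For an ordered list of users $A=(a_1,\dots,a_r)$ and a collection $T$ of inputs and outputs, define
$$\Phi(A|T)=\sum_{i=1}^r I\big(X;Y_{a_i}\,\big|\,T,X_{a_1},Y_{a_1},\dots,X_{a_{i-1}},Y_{a_{i-1}},Q\big).$$
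We omit $T$ when it is empty. The bound of [1, Th.1] and [2, eq. (1a)] is $R_\Sigma\le\Phi(D)$, where $D$ lists all users. We call it the *chain bound*.

**Theorem 1.** *Let the lists $A,B,C$ partition the users, and let $D$ list all users. Let $P_{U,Y_1,\dots,Y_K|X}$ be any channel with the given marginals $P_{Y_k|X}$. Then $2C_\Sigma$ is at most the supremum, over admissible distributions $P_Q\prod_kP_{X_k|Q}$, of*
$$
\begin{aligned}
&\Phi(A)+I(X;U|X_A,Y_A,Q)+\Phi(B)+I(X;U|X_B,Y_B,Q)\\
&\qquad+\Phi(C|U,X_A,Y_A,X_B)+\Phi(D|U).
\end{aligned}\tag{1}
$$

*Proof.* Consider a reliable code of length $n$, and let $Q$ be a uniform time index. Let $T^n$ be a collection of messages and output sequences, possibly including $U^n$, and let $T$ be the corresponding inputs and outputs. For any further output $V$, memorylessness gives
$$I(W;V^n|T^n)\le\sum_{t=1}^n I(X_t;V_t|T_t)=nI(X;V|T,Q).\tag{2}$$

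Put $O_A=(W_k,Y_k^n)_{k\in A}$, and expand $I(W;O_A|T^n)$ in the order $Y_{a_1}^n,W_{a_1},Y_{a_2}^n,W_{a_2},\dots$. Each message comes after its own output, so it contributes $o(n)$ by Fano's inequality. Hence
$$I(W;O_A|T^n)\le n\Phi(A|T)+o(n),\tag{3}$$
and the same holds for every list.

The chain rule, and the fact that conditioning reduces entropy, give
$$
\begin{aligned}
nR_\Sigma&\le I(W;O_A,U^n)+H(W_B|U^n)+I(W;O_C|O_A,U^n,W_B),\\
nR_\Sigma&=I(W;U^n)+I(W;O_D|U^n).
\end{aligned}
$$
Add these relations and use
$$H(W_B|U^n)+I(W;U^n)=I(W;W_B,U^n)\le I(W;O_B,U^n).$$
Applying (2) and (3) to the four remaining terms gives (1). ∎

Two comments follow.

1. With $U$ constant, $A=D$, and $B,C$ empty, Th.1 is the chain bound.
2. The variable $U$ is an extra channel output that we may choose freely. Every term of (1) contains all inputs, so the bound is as easy to evaluate in Gaussian noise as that of [1].

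## III. Gaussian Channels

We first fix the model and evaluate the bounds of [1] and Th.1. We then prove the three-user capacity result, treat generic channels with any number of users, and give an example.

### A. The Gaussian Channel Model

Let $K\ge3$ and $Y=HX+Z$, with $H=(h_{kj})\in\mathbb C^{K\times K}$, power constraints $\mathbb E|X_k|^2\le1$, and noises $Z_k\sim\mathcal{CN}(0,1)$. Put
$$s_r=c_1+\dots+c_r,\qquad \psi(M)=\log\det(I+MM^H).$$

An $r\times r$ minor of $H$ has modulus at most $\sigma_1\cdots\sigma_r$. For $\eta\in(0,1]$, call $H$ **$\eta$-spread** if
$$|\det H_{I,J}|\ge\eta\,\sigma_1\cdots\sigma_r>0\quad\text{whenever }|I|=|J|=r\le\lceil K/2\rceil.\tag{4}$$
In particular, every gain then has modulus in $[\eta\sigma_1,\sigma_1]$. Let $\lambda=\log(2/\eta)$. In Subsections A–D, the constants implied by $O(\cdot)$ depend only on $K$.

Deleting rows or columns cannot increase singular values. Therefore
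$$\psi(M)\le s_r\quad\text{if $M$ is a submatrix of $H$ of rank at most $r$.}\tag{5}$$
Suppose instead that $M$ contains an $r\times r$ submatrix of an $\eta$-spread $H$, with $r\le\lceil K/2\rceil$. The singular values of that submatrix are at most $\sigma_1,\dots,\sigma_r$, and their product obeys (4). Hence
$$\sigma_i(M)\ge\eta\sigma_i\quad(i\le r),\qquad\psi(M)\ge s_r-O(\lambda).\tag{6}$$

With independent noises, every admissible input distribution satisfies
$$I(X;Y_k|X_S,Y_I,Q)\le\psi(H_{I\cup\{k\},S^c})-\psi(H_{I,S^c}).\tag{7}$$
To see this, remove $X_S$ and the conditional means given $Q$. Estimate $Y_k$ from $Y_I$ by the linear estimator that is optimal for i.i.d. unit-power inputs. The centered inputs have covariance at most the identity, so the error variance is no larger than in the i.i.d. case. The Gaussian maximum-entropy bound gives (7).

For achievability we use a normal form. Put $\nu=h_{21}h_{13}/h_{23}$ and write
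$$H=\operatorname{diag}(\nu,h_{21},\dots,h_{K1})\;\tilde H\;\operatorname{diag}(1,h_{12}/\nu,\dots,h_{1K}/\nu).$$
Then $\tilde h_{23}=1$ and, for $k,j\ge2$,
$$\tilde h_{11}=\frac{h_{11}}{\nu},\qquad \tilde h_{k1}=\tilde h_{1j}=1,\qquad\tilde h_{kj}=\frac{\nu h_{kj}}{h_{k1}h_{1j}}.\tag{8}$$
If $H$ is $\eta$-spread, the diagonal entries of the left and right factors have modulus at least $\eta^2\sigma_1$ and $\eta^2$, respectively. By scaling and adding noise, the terminals can therefore emulate the channel $\eta^4\sigma_1\tilde H$.

### B. Known Sum-Rate Bounds

For $K=3$, let $r_{\rm old}$ be the least of the five bounds compared in [1]. They are its Th.1 and Th.2, the two bounds assembled from the two-user results [3] and [4], and the bound with cooperating receivers.

**Theorem 2.** *Let $H$ be $\eta$-spread. For every ordering of the users, the chain bound, optimized over the joint law of the outputs, equals $s_{\lceil K/2\rceil}+O(\lambda)$. For $K=3$,*
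$$r_{\rm old}=\min\{c_1+c_2,\tfrac32c_1\}+O(\lambda).$$

*Proof.* Take the ordering $(1,\dots,K)$ and put $r=\lceil K/2\rceil$. The $i$-th term of the chain is conditioned on $i-1$ outputs and has $K-i+1$ unknown inputs. With independent noises, (5)–(7) bound this term by $c_i+O(\lambda)$ if $i\le r$, and by $O(\lambda)$ otherwise. This proves the upper estimate.

For the lower estimate take i.i.d. $\mathcal{CN}(0,1)$ inputs. However the noises of $l$ outputs $MX+Z$ are coupled, given $X$ they have mean zero and covariance at most $l$ times the identity. Linear estimation of $X$ therefore gives
$$I(X;MX+Z)\ge\psi(M/\sqrt l)\ge\psi(M)-l\log l.\tag{9}$$
The same argument applies after conditioning on some of the inputs.

Conditioning on more inputs can only reduce a term of the chain. Its first $r$ terms thus sum to at least $I(X;Y_1,\dots,Y_r|X_1,\dots,X_{r-1})$. By (6) and (9), this is at least $s_r-O(\lambda)$.

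Now let $K=3$. All gains are comparable to $\sigma_1$, so the formulas in [1, Sec. III-B] give $c_1+O(\lambda)$ for each single rate and for each of Kramer's pair bounds. They give $2c_1+O(\lambda)$ for each pair bound from [4]. The best resulting sum-rate bound is $\frac32c_1+O(\lambda)$. By (9), the cooperative bound is at least $s_3-O(1)$.

Finally, [1, Th.2] is a sum of three terms $I(X;Y_k|Y_{\backslash j})$, where $Y_{\backslash j}$ is output $j$ with $X_j$ removed. The matrix of $(Y_k,Y_{\backslash j})$ has norm at most $\sqrt2\sigma_1$. For $l\ne j$ it has a minor of modulus $|h_{kj}h_{jl}|\ge\eta^2\sigma_1^2$. So (9) gives $I(X;Y_k,Y_{\backslash j})\ge2c_1-O(\lambda)$, while $I(X;Y_{\backslash j})\le c_1$. The three terms sum to at least $3c_1-O(\lambda)$. ∎

### C. Evaluation of Th.1

Let $K=2m+1$, $A=(1,\dots,m)$, $b=m+1$ and $C=(m+2,\dots,K)$. Define the scalars
$$g=H_{b,C}H_{A,C}^{-1}H_{A,b},\qquad g'=H_{b,A}H_{C,A}^{-1}H_{C,b}.$$
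They depend only on the cross gains.

**Theorem 3.** *If $K=2m+1$ and $H$ is $\eta$-spread, then*
$$C_\Sigma\le s_{m+1}-\tfrac12\log\big(1+|g-g'|^2\big)+O(\lambda).$$

*Proof.* Apply Th.1 with $B=(b)$, $D=(C,b,A)$, independent unit noises, and
$$U=gX_b+\sum_{j\ne b}h_{bj}X_j+Z_0 .$$
Let $\hat H$ be $H$ with the coefficients of $U$ appended as row $0$. With $b$ listed last, the Schur complement formula gives
$$h_{bb}-g=\frac{\det H_{A\cup b,\,C\cup b}}{\det H_{A,C}},\qquad h_{bb}-g'=\frac{\det H_{C\cup b,\,A\cup b}}{\det H_{C,A}}.\tag{10}$$
Row $0$ therefore differs from row $b$ by at most $\sigma_{m+1}/\eta$. It follows that
$$\sigma_i(\hat H)\le\sqrt2\,\sigma_i+\sigma_{m+1}/\eta\le3\sigma_i/\eta\qquad(i\le m+1).$$
Thus, for $r\le m+1$, (5) holds for submatrices of $\hat H$ up to $O(\lambda)$. Inequality (7) applies to $\hat H$ as well. We now bound the six parts of (1).

1. As in Th.2, $\Phi(A)\le s_m+O(\lambda)$.
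2. By the choice of $g$, the matrix $\hat H_{A\cup0,\,C\cup b}$ has rank $m$. Hence $I(X;U|X_A,Y_A,Q)=O(\lambda)$.
3. We have $\Phi(B)\le c_1$.
4. Given $X_b$, the outputs $U$ and $Y_b$ differ only in their noises. Hence $I(X;U|X_b,Y_b,Q)\le1$.
5. Each term of $\Phi(C|U,X_A,Y_A,X_b)$ has at most $m$ unknown inputs and is conditioned on the $m$ outputs $Y_A$. Each is $O(\lambda)$.
6. Rows $0$ and $b$ agree on the columns $A$. For $i\le m$, (6) therefore applies with $r=i$ to the $i$ conditioning outputs in the $i$-th term of $\Phi(D|U)$. That term is at most $c_{i+1}+O(\lambda)$. The last $m$ terms are conditioned on $Y_C$ and are $O(\lambda)$, as in item 5. The middle term is at most $s_{m+1}-\psi(M)+O(\lambda)$, where $M=\hat H_{C\cup0,\,A\cup b}$.

The matrix $M$ contains $H_{C,A}$, so $\eta\sigma_i\le\sigma_i(M)\le3\sigma_i/\eta$ for $i\le m$. Moreover,
$$|\det M|=|g-g'|\,|\det H_{C,A}|\ge\eta\,|g-g'|\,\sigma_1\cdots\sigma_m.$$
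Thus $\sigma_{m+1}(M)\ge\eta(\eta/3)^m|g-g'|$, and
$$\psi(M)\ge s_m+\log(1+|g-g'|^2)-O(\lambda).$$
Adding the six parts gives
$$2C_\Sigma\le s_m+c_1+(s_{m+1}-c_1)+c_{m+1}-\log(1+|g-g'|^2)+O(\lambda),$$
which is the claim. ∎

### D. Capacity Region of the 3-IFC

For $K=3$ define
$$\pi_+=h_{12}h_{23}h_{31},\qquad\pi_-=h_{13}h_{32}h_{21},\qquad\mu_k=h_{kk}h_{ij}h_{ji},\qquad\zeta_k=\frac{\mu_k-\pi_+}{\pi_--\pi_+},$$
where $\{i,j,k\}=\{1,2,3\}$. Call $H$ **$\eta$-regular** if it is $\eta$-spread and
$$|\pi_+-\pi_-|\ge\eta\,\sigma_1^2\sigma_2,\qquad|\operatorname{Im}\zeta_k|\ge\eta\quad(k=1,2,3).\tag{11}$$
The second condition keeps each $\mu_k$ away from the line through $\pi_+$ and $\pi_-$. Regularity is unaffected by scaling $H$ or relabeling the users. Th.5(c) below shows that it is generic.

Let $\mathcal R$ be the set of nonnegative rate triples with
$$R_i+R_j\le c_1\quad(i\ne j),\qquad R_1+R_2+R_3\le c_1+\tfrac12c_2,\tag{12}$$
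and put $L=1+c_1/\log(2\sigma_1/\sigma_2)$.

**Theorem 4.** *Let $H$ be $\eta$-regular. Every achievable triple satisfies (12) up to $O(\lambda)$, and every triple in $\mathcal R$ is achievable to within $O(L\lambda)$ bits per user. In particular, if $\sigma_1/\sigma_2\ge\sigma_1^{\gamma}$ with $0<\gamma\le1$, then $\mathcal R$ is within $O(\lambda/\gamma)$ bits of the capacity region.*

*Proof.* **Converse.** The pair bounds are Kramer's, evaluated in Th.2. The sum bound follows from Th.3, because
$$|g-g'|=\frac{|\pi_+-\pi_-|}{|h_{13}h_{31}|}\ge\eta\sigma_2 .$$

**Reduction to one corner.** Time division achieves the triples with sum at most $c_1$ to within $O(\lambda)$. A triple in $\mathcal R$ with sum $c_1+x$, where $0\le x\le c_2/2$, has all coordinates at least $x$. It is therefore a convex combination of the permutations of $(c_1-x,x,x)$. By time sharing and relabeling, it suffices to approach
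$$\big(c_1-\tfrac12c_2,\ \tfrac12c_2,\ \tfrac12c_2\big).\tag{13}$$
Let $t=\sigma_2/\sigma_1$. If $t>(\eta/2)^6$, then $c_1\le7L\lambda$ and there is nothing to prove. Assume $t\le(\eta/2)^6$.

**Normal form.** By (8),
$$\tilde H=\begin{pmatrix}1+\tau e_1&1&1\\1&1+\tau e_2&1\\1&1+\tau&1+\tau e_3\end{pmatrix},\qquad \tau=\frac{\pi_--\pi_+}{\pi_+},\tag{14}$$
where $e_1=(\zeta_1-1)/(1+\tau)$, $e_2=\zeta_2$ and $e_3=\zeta_3$.

Each difference $\mu_k-\pi_\pm$ is, up to sign, an entry of $H$ times a $2\times2$ minor. Its modulus is thus at most $\sigma_1^2\sigma_2$. This gives $|\zeta_k|,|\zeta_k-1|\le1/\eta$ and
$$\eta t\le|\tau|\le2t/\eta^3\le\sqrt t/4\le\eta^3/32.\tag{15}$$
In particular $|e_1-(\zeta_1-1)|\le\eta/16$. With $\kappa=2/\eta\ge2$, we obtain
$$|e_k|\le\kappa,\qquad|\operatorname{Im}e_k|\ge1/\kappa\qquad(k=1,2,3).$$

**Modulation.** Put $\Gamma=\eta^4\sigma_1/3$. For $i\ge0$ let
$$w_i=\log^+(\Gamma|\tau|^i)-\log^+(\Gamma|\tau|^{i+1})=\min\{\log(1/|\tau|),\ \log^+(\Gamma|\tau|^i)\}.$$
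Let $q_i$ be the largest power of two not exceeding $\max\{1,2^{w_i}/(16\kappa^2)\}$. Then $q_{i+1}$ divides $q_i$, the $q_i$ are eventually $1$, and
$$q_i>1\ \Longrightarrow\ 16\kappa^2q_i\le\min\{1/|\tau|,\ \Gamma|\tau|^i\}.\tag{16}$$

Let $\mathcal A_i=\{0,1/q_i,\dots,(q_i-1)/q_i\}$. Take independent uniform *real* symbols
$$v\in\mathcal A_0,\qquad u_{1,i}\in\mathcal A_i,\qquad u_{2,i},u_{3,i}\in\mathcal A_{i+1},$$
and form
$$x_1=\mathrm jv+\sum_{i\ge0}\tau^iu_{1,i},\qquad x_k=\sum_{i\ge0}\tau^iu_{k,i}\quad(k=2,3).$$
Since $|x_k|\le3$, the sources may send $x_k/3$ over the emulated channel. Destination $k$ observes $\Gamma\sum_i\tau^iz_{k,i}+Z_k$. Writing $\bar u_i=u_{1,i}+u_{2,i}+u_{3,i}$, we have $z_{k,0}=\bar u_0+\mathrm jv$ and, for $i\ge1$,
$$
\begin{aligned}
z_{1,i}&=\bar u_i+e_1\big(u_{1,i-1}+\mathrm jv\,\mathbf 1_{\{i=1\}}\big),\\
z_{2,i}&=\bar u_i+e_2u_{2,i-1},\\
z_{3,i}&=\bar u_i+u_{2,i-1}+e_3u_{3,i-1}.
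\end{aligned}\tag{17}
$$
Below the top level, all interference lies on the real axis. The desired symbols of the previous level reappear in a non-real direction.

**Minimum distance.** Consider two choices of all symbols that differ in the symbols of user $k$, and let $\Delta$ denote differences. Taking imaginary parts in (17) shows that some $\Delta z_{k,i}$ is nonzero. Let $i$ be the first such level. We claim that
$$q_i>1\quad\text{and}\quad|\Delta z_{k,i}|\ge\frac1{\kappa q_i}.\tag{18}$$

This is clear for $i=0$. If $i\ge1$, then $\Delta v=0$, and
$$\Delta z_{k,i}=a+e_ka',\qquad a\in\mathbb Z/q_i,\quad a'=\Delta u_{k,i-1},$$
where $\mathbb Z/q_i$ denotes the integer multiples of $1/q_i$. For $k=2,3$ we have $a'\in\mathbb Z/q_i$ by construction. For $k=1$, the equality $\Delta z_{1,i-1}=0$ forces $\Delta\bar u_{i-1}=0$. Hence
$$a'=-\Delta u_{2,i-1}-\Delta u_{3,i-1}\in\mathbb Z/q_i$$
in this case too.

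If $q_i=1$, these expressions give $a=a'=0$, a contradiction. If $a'\ne0$, the imaginary part of $\Delta z_{k,i}$ has modulus at least $1/(\kappa q_i)$. If $a'=0$, then $|a|\ge1/q_i$. This proves (18).

Every later level $l$ has $|\Delta z_{k,l}|\le4\kappa$. By (16) and (18), the two noiseless outputs are at distance at least
$$\Gamma|\tau|^i\Big(\frac1{\kappa q_i}-8\kappa|\tau|\Big)\ge\frac{\Gamma|\tau|^i}{2\kappa q_i}\ge16.$$

**Rates.** The symbols of user $k$ are therefore determined by its output together with the Gaussian integer nearest to $Z_k$. The entropy of that integer is an absolute constant. Independent i.i.d. random codes with single-user decoding thus achieve
$$R_1\ge2\log q_0+\sum_{i\ge1}\log q_i-O(1),\qquad R_2,R_3\ge\sum_{i\ge1}\log q_i-O(1).$$

We have $\log q_i\ge w_i-O(\lambda)$. By (15), at most $1+\log^+\Gamma/\log(1/|\tau|)\le L$ of the $w_i$ are nonzero. Also by (15),
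$$\sum_{i\ge1}w_i=\log^+(\Gamma|\tau|)=\tfrac12c_2+O(\lambda),\qquad w_0=\tfrac12(c_1-c_2)+O(\lambda).$$
This gives (13) to within $O(L\lambda)$. Finally, $\sigma_1/\sigma_2\ge\sigma_1^\gamma$ implies $L\le1+2/\gamma$. ∎

**Remark 1 (The factor $L$ cannot be dropped).** Let $H=\sqrt P\,\tilde H$, with $\tau=\mathrm j/2$ and $e_1=e_2=e_3=\mathrm j$ in (14). This matrix is $\eta$-regular with $\eta$ independent of $P$. Give $X_1$ to destination 2, and $(X_1,X_2)$ to destination 3. Up to scaling, what remains is two uses of the real channel with noiseless outputs
$$(X_1+X_2+X_3,\ \ X_2+2X_3,\ \ X_3).$$
That channel has strictly fewer than $3/2$ DoF [11, Lemma 11]. Hence $c_1+\frac12c_2-C_\Sigma$ grows linearly in $\log P$, as does $L$.

### E. Generic Channels with K Users

Fix $F,G\in\mathbb C^{K\times K}$ and $\alpha_1\ge\dots\ge\alpha_K\ge0$. Consider
$$H(P)=F\operatorname{diag}\big(P^{\alpha_1/2},\dots,P^{\alpha_K/2}\big)\,G,\qquad P\to\infty.$$
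For invertible $F$ and $G$, we have $\sigma_i^2=\Theta(P^{\alpha_i})$. Define
$$d^*=\tfrac12\sum_{i\le\lfloor K/2\rfloor}\alpha_i+\tfrac12\sum_{i\le\lceil K/2\rceil}\alpha_i .$$
This is the sum of the $K/2$ largest exponents, with the median counted half when $K$ is odd. From here on, implied constants may depend on everything except $P$.

**Theorem 5.** *For Lebesgue-almost every $(F,G)$, the following hold.*

*(a) $C_\Sigma\le d^*\log P+O(1)$, while the chain bound equals $\sum_{i\le\lceil K/2\rceil}\alpha_i\log P+O(1)$.*

*(b) If $\alpha_1>\alpha_2$, and either $K\le4$ or $\alpha_2=\dots=\alpha_K$, then $C_\Sigma=d^*\log P+o(\log P)$.*

*(c) If $K=3$ and $\alpha_1>\alpha_2$, then $H(P)$ is $\eta$-regular for some $\eta>0$ and all large $P$. Its capacity region is within $O(1)$ of $\mathcal R$.*

*Proof.* **(a)** By the Cauchy–Binet formula, an $r\times r$ minor of $H(P)$, divided by $P^{(\alpha_1+\dots+\alpha_r)/2}$, tends to a polynomial in $(F,G)$. This polynomial is not zero: when the last $K-r$ columns of $F$ vanish, it is a product of a minor of $F$ and a minor of $G$. So for almost every $(F,G)$, the matrix $H(P)$ is $\eta$-spread for some $\eta>0$ and all large $P$. Th.2 gives the value of the chain bound and settles even $K$.

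For $K=2m+1$, (10) shows that $P^{-\alpha_{m+1}/2}(g-g')$ tends to a rational function of $(F,G)$. To see that it is not zero, set row $b$ of $F$ equal to one of the rows indexed by $C$. The second numerator in (10) then vanishes. Each of the other three determinants involves at most one of the two equal rows, so their normalized limits remain generically nonzero. Thus $|g-g'|=\Theta(\sigma_{m+1})$ almost everywhere, and Th.3 applies.

**The normal form.** For (b) and (c), put $\epsilon=P^{-(\alpha_1-\alpha_2)/2}$. For $k,j\ge2$, expansion gives
$$\frac{h_{kj}h_{11}}{h_{k1}h_{1j}}=1+\epsilon\Lambda_{kj}+o(\epsilon),\qquad
\Lambda_{kj}=\sum_{i:\,\alpha_i=\alpha_2}\Big(\frac{F_{ki}}{F_{k1}}-\frac{F_{1i}}{F_{11}}\Big)\Big(\frac{G_{ij}}{G_{1j}}-\frac{G_{i1}}{G_{11}}\Big).$$
By (8), $\tilde H=\mathbf 1\mathbf 1^T+\epsilon E(P)$, where $E(P)\to E$ and
$$E_{11}=\Lambda_{23},\qquad E_{kj}=\Lambda_{kj}-\Lambda_{23}\quad(k,j\ge2).\tag{19}$$
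The off-diagonal entries of $E(P)$ vanish in row 1, in column 1, and at position $(2,3)$.

As $(F,G)$ varies, the $(K-1)\times(K-1)$ matrix $\Lambda$ takes every value of rank one. If $\alpha_2=\dots=\alpha_K$, it takes every value.

**(c)** By (19), each ratio $E_{kk}/E_{32}$ is a nonconstant rational function of $(F,G)$. It is therefore defined and non-real almost everywhere. Comparison with (14) gives $\tau=\epsilon E_{32}(P)$, and so
$$|\pi_+-\pi_-|=\Theta(\sigma_1^2\sigma_2),\qquad\operatorname{Im}\zeta_k\to\operatorname{Im}(E_{kk}/E_{32})\ne0.$$
This proves (11). Since $L$ is bounded, Th.4 gives (c), and with it the case $K=3$ of (b).

**(b)** Let $\xi$ list the entries $E_{kj}$ with $k,j\ge2$, $k\ne j$ and $(k,j)\ne(2,3)$. In both remaining cases, $d^*=\alpha_1+(K/2-1)\alpha_2$. By Lemma 6 in the Appendix, this is achievable provided that
$$p(\xi)+E_{kk}\,p'(\xi)\ne0\tag{20}$$
for all $k$ and all integer polynomials $p,p'$, not both zero. These are countably many rational functions of $(F,G)$, so it suffices to show that none vanishes identically.

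If $\alpha_2=\dots=\alpha_K$, then (19) allows $\xi,E_{11},\dots,E_{KK}$ to take arbitrary values, and the claim follows.

If $K=4$, restrict $\Lambda$ to rank one. Then $z=E_{11}$ and $E_{24},E_{32},E_{34},E_{42}$ are free variables, $\Lambda_{kj}=z+E_{kj}$, and
$$\Lambda_{43}=\frac{\Lambda_{23}\Lambda_{34}\Lambda_{42}}{\Lambda_{24}\Lambda_{32}},\quad
\Lambda_{22}=\frac{\Lambda_{24}\Lambda_{32}}{\Lambda_{34}},\quad
\Lambda_{33}=\frac{\Lambda_{23}\Lambda_{34}}{\Lambda_{24}},\quad
\Lambda_{44}=\frac{\Lambda_{34}\Lambda_{42}}{\Lambda_{32}}.$$
Regard the entries of $E$ as rational functions of $z$ over $\mathbb K=\mathbb Q(E_{24},E_{32},E_{34},E_{42})$. The function $E_{43}$ has exactly two poles, both simple, so it has degree two. Each $E_{kk}$ has a single simple pole (at infinity for $k=1$), so it has degree one.

In particular, the five entries of $\xi$ are algebraically independent. If the left side of (20) vanished identically, $E_{kk}$ would lie in $\mathbb K(E_{43})$. This is impossible, because degrees multiply under composition and so every element of that field has even degree in $z$. ∎

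### F. Example

The numerical study in [1] uses the circulant matrices
$$H=\sqrt P\begin{pmatrix}1&h_1&h_2\\h_2&1&h_1\\h_1&h_2&1\end{pmatrix}.$$
Take $h_1=1+\epsilon$ and $h_2=1+\mathrm j\epsilon$, where $\epsilon=P^{-(1-\beta)/2}$ and $0\le\beta<1$. Then $\sigma_1^2=\Theta(P)$ and $\sigma_2^2=\Theta(P^\beta)$.

Up to sign, the $2\times2$ minors divided by $P\epsilon$ tend to $1+\mathrm j$, $1-2\mathrm j$ and $2-\mathrm j$. Also $\pi_+-\pi_-\sim3(1-\mathrm j)\epsilon P^{3/2}$ and $\zeta_k\to(3+\mathrm j)/6$. The channel is therefore $\eta$-regular for a fixed $\eta$ and all large $P$. By Th.2 and Th.4,
$$C_\Sigma=\Big(1+\frac\beta2\Big)\log P+O(1),\qquad r_{\rm old}=\min\Big\{1+\beta,\frac32\Big\}\log P+O(1).$$
At $\beta=\frac12$ the best bound in [1] is $\frac32\log P+O(1)$, while the sum-capacity is $\frac54\log P+O(1)$. The ratio $6/5$ is the largest limit possible in the setting of Th.5(c).

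**Remark 2 (Symmetric and real channels).** If $H=H^T$, then $g=g'$ and the correction in Th.3 vanishes. The improvement therefore does not appear on the fully symmetric channel plotted in [1]. Real matrices do not satisfy (11), so Th.4 does not cover them, although Th.3 does whenever they are spread.

## IV. Conclusions

On regular three-user channels with a dominant eigenmode, the second term of Tuninetti's bound can be halved, and no further reduction is possible beyond the gap in Th.4. On generic four-user channels with a dominant eigenmode, her bound is already tight to first order. With more users and weaker modes of equal order, it is tight for even $K$ and too large by half an eigenmode for odd $K$. For $K\ge5$ with weaker modes of unequal order, we have proved only the converse.

## Appendix

The following lemma applies the monomial alignment of [9], [10] at each signal level. Random multipliers replace Diophantine estimates, in the manner of Marstrand-type projection arguments.

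**Lemma 6.** *Let $\alpha_1>\alpha_2\ge0$, $\gamma=\alpha_1-\alpha_2$ and $\epsilon=P^{-\gamma/2}$. Consider the channel matrix $aP^{\alpha_1/2}(\mathbf 1\mathbf 1^T+\epsilon E(P))$, with $a>0$ fixed. Suppose that the off-diagonal entries of $E(P)$ vanish in row 1, in column 1 and at $(2,3)$, and that $E(P)$ tends to a matrix satisfying (20). Then*
$$\liminf_{P\to\infty}\frac{C_\Sigma}{\log P}\ge\gamma+\frac K2\alpha_2 .$$

*Proof.* **Alphabets.** Let $d$ be the length of $\xi$, and fix $N\ge2$. Define two sets of polynomials in $d$ variables:

- $\mathcal U$ has degree less than $N$ in each variable and coefficients in $\{0,\dots,N-1\}$;
- $\mathcal V$ has degree at most $N$ in each variable and coefficients in $\{0,\dots,2KN-1\}$.

Then
$$\frac{\log|\mathcal U|}{\log|\mathcal V|}=\frac{N^d\log N}{(N+1)^d\log(2KN)}\to1\qquad(N\to\infty).\tag{21}$$
Below, $E_{kj}$ means $E_{kj}(P)$, and polynomials are evaluated at the corresponding $\xi(P)$. By (20) and continuity, there is $\rho>0$ such that, for all large $P$ and each $k$, distinct pairs $(p,p')\in\mathcal V^2$ give values $p+E_{kk}p'$ at least $\rho$ apart.

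**Inputs.** For $i\ge0$ put
$$w_i=\min\{\gamma,(\alpha_1-i\gamma)^+\},\qquad M_i=\Big\lfloor\frac{(1-1/N)\,w_i\log P}{2\log|\mathcal V|}\Big\rfloor .$$
The $M_i$ are nonincreasing, $w_0=\gamma$, and $\sum_{i\ge1}w_i=\alpha_2$.

Draw multipliers $\theta_\ell,\theta'_\ell$, for $1\le\ell\le M_0$, independently and uniformly from the unit disc. The data symbols are independent and uniform on $\mathcal U$. User 1 has symbols $v_\ell$ for $\ell\le M_0$ and $u_{1,i,\ell}$ for $\ell\le M_i$. User $k\ge2$ has symbols $u_{k,i,\ell}$ for $\ell\le M_{i+1}$. All other symbols are zero. Set
$$x_k=\sum_{i\ge0}\epsilon^i\sum_\ell\theta_\ell u_{k,i,\ell}+\mathbf 1_{\{k=1\}}\sum_\ell\theta'_\ell v_\ell .$$

We have $|x_k|=O(\log P)$. After scaling to meet the power constraint, destination $k$ observes $\sum_i\epsilon^iz_{k,i}$ in noise of standard deviation $O(P^{-\alpha_1/2}\log P)$. Here
$$z_{k,0}=\sum_{\ell\le M_0}(\theta_\ell p_{k,0,\ell}+\theta'_\ell v_\ell),\qquad
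z_{k,i}=\sum_{\ell\le M_i}\theta_\ell\big(p_{k,i,\ell}+E_{kk}u_{k,i-1,\ell}\big)+\mathbf 1_{\{k=1\}}r_i\quad(i\ge1),$$
where
$$p_{k,i,\ell}=\sum_ju_{j,i,\ell}+\sum_{j\ne k}E_{kj}u_{j,i-1,\ell}\ \in\mathcal V,$$
$$r_i=E_{11}\Big(\sum_{M_i<\ell\le M_{i-1}}\theta_\ell u_{1,i-1,\ell}+\mathbf 1_{\{i=1\}}\sum_\ell\theta'_\ell v_\ell\Big).$$
No term like $r_i$ occurs for $k\ge2$, because $E_{k1}=0$.

**Decoding.** Each destination processes the levels with $w_i>0$ in order. At each level it finds the $M_i$ pairs of polynomials by minimum distance and subtracts that level.

Since $E_{1j}=0$ for $j\ne1$, we have $p_{1,i-1,\ell}=u_{1,i-1,\ell}$ for $M_i<\ell\le M_{i-1}$. Destination 1 therefore knows these symbols, and hence $r_i$, before it processes level $i$. If all steps succeed, every destination recovers all its own symbols.

Suppose the earlier levels were decoded correctly, and divide by $\epsilon^i$. With probability tending to one, the later levels and the noise together have modulus less than
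$$\delta_i=P^{-w_i/2}\log^2P .$$
There are at most $|\mathcal V|^{2M_i}\le P^{(1-1/N)w_i}$ candidates. A wrong candidate differs from the true one by a linear form in the multipliers that has a coefficient of modulus at least $\rho$. It lies within $2\delta_i$ of the true one with probability at most $4\delta_i^2/\rho^2$. The union bound is $O(P^{-w_i/N}\log^4P)$, which tends to zero.

The number of levels does not depend on $P$. For each $P$ we can therefore fix the multipliers so that the total error probability tends to zero. By Fano's inequality and random coding over these constellations, the sum-rate
$$\Big(2M_0+K\sum_{i\ge1}M_i\Big)\log|\mathcal U|-o(\log P)$$
is achievable. Divide by $\log P$, let $P\to\infty$, and then let $N\to\infty$ using (21). ∎
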